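# Least Squares with Deep Neural Networks: Width Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sieve inference for multi-layer perceptrons (MLPs) lets the width of the network grow as a power of the sample size $n$. This study asks whether the least squares estimator uses that width. For tanh networks of any fixed depth with an $\ell^1$ bound at each node, it does not. If the responses have bounded densities, then with high probability the estimator is unique, and is exactly the same function, at every width above a threshold that is polylogarithmic in $n$. Nothing is assumed about the smoothness or structure of the regression function. Representer theorems give thresholds that are polynomial in $n$, and we show that some response vectors do require $n$ nonzero weights. With $d$ covariates, even pure noise requires at least a constant multiple of $(\log n)^d$ weights. Gradient-based significance statistics are therefore invariant to the width beyond the threshold.

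**Keywords:** Neural Networks; Sieve Estimation; Representer Theorem; Variable Significance Test

**JEL classification:** C14; C45.

## 1 Introduction

How many nodes does a deep regression use when it is offered as many as it likes? Fallahgoul, Franstianto and Lin (2023) (FFL) build a variable significance test on the least squares estimator over smooth MLPs of fixed depth, with $\ell^1$-bounded weights and a width $H_n$ that grows polynomially in $n$. They also introduce the union of these classes over all finite widths. The width enters their estimation rate and the normalization of their statistic. Whether it affects the estimator itself is not examined.

We show that the sieve saturates. With high probability, a single network of polylogarithmic width is the exact and only least squares solution over all widths. Extra nodes cannot lower the training loss by any amount, and they cannot change the fitted function anywhere.

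An approximate version of this statement is easy. The networks are analytic, so polynomial approximation and Carathéodory's theorem compress any of them, with small error, to polylogarithmic size. That argument works for every data set. Exact saturation fails on an open set of responses, so it must come from the noise.

The main difficulty is depth. The output node chooses from an infinite-dimensional family of subnetworks. Each hidden node, in turn, faces a backpropagated residual that depends on the whole fit, and its influence on the output can be arbitrarily small. Our proof controls all such residuals at once.

### 1.1 Literature review

Our results bear on the structure of optimal networks and on significance testing.

#### 1.1.1 Contribution to neural networks

Known bounds on the size of an exact minimizer come mainly from representer theorems. With one hidden layer and an $\ell^1$ constraint, $n+1$ nodes suffice (Rosset et al., 2007). Shenouda et al. (2024) obtain $n^2$ for vector-valued layers, and Ongie and Parhi (2026) obtain width $n^2$ for deep ReLU networks. Del Grande et al. (2026) bound the size of every shallow ReLU minimizer through a hyperplane arrangement. Poon and Peyré (2019) study generic responses in the one-layer problem, using o-minimal geometry to compute degrees of freedom.

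The closest results concern mixtures. Polyanskiy and Wu (2020) prove that the univariate nonparametric maximum likelihood estimator of a Gaussian mixture typically has $O(\log n)$ atoms, and call this self-regularization. Han, Shen and Wu (2026) obtain polylogarithmic bounds in every fixed dimension, as does Jiang (2026) for a randomly reweighted likelihood. These papers treat one mixing layer over a fixed finite-dimensional dictionary. We prove self-regularization in every layer of a network of any fixed depth, replacing polynomial bounds on the width by a polylogarithmic one.

Several tools are borrowed. Controlling neighborhoods of a set by counting components of its sections goes back to Vitushkin; see Yomdin and Comte (2004). Karpinski and Macintyre (1997) apply Pfaffian bounds to sigmoidal networks. The principle that a low-dimensional family of objectives generically avoids high-order ties appears in Bernard and Contreras (2008). Step II of our proof uses the idea of Brøndsted and Rockafellar (1965), and Step IV uses a dimension count of Sontag (2002).

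#### 1.1.2 Contribution to significance testing

Horel and Giesecke (2020) test a covariate through the mean squared partial derivative of a fitted shallow network, and FFL extend the statistic to MLPs. Two overparametrized networks with equal fitted values can have different derivatives, so it is not evident that the data determine this statistic. We show that they do, and that its value is the same at all sufficiently large widths.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 The setting

### 2.1 Regression framework

We observe $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in\mathbb X:=[-1,1]^d$. Fix $A\ge1$.

**Assumption 2.1.** *The vector $(X_1,\dots,X_n)$ has a density on $\mathbb X^n$. Conditionally on it, $Y_1,\dots,Y_n$ are independent and have densities bounded by $n^A$.*

This covers $Y_i=f_\star(X_i)+\varepsilon_i$ with an arbitrary target $f_\star$. The covariates may be dependent across observations. The errors may be heteroskedastic, bounded as in FFL, or polynomially small.

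### 2.2 Deep neural networks

Let $\psi=\tanh$, and take a depth $L\ge1$ and a bound $B\ge1$. Consider fully connected networks with $L$ hidden layers of $H$ nodes and a linear output node. At every node, the vector formed by the incoming weights and the bias must have $\ell^1$ norm at most $B$. We count biases among the weights.

Let $\mathcal F_H$ be the set of functions on $\mathbb X$ that these networks compute, and let $\mathcal F_\infty=\bigcup_H\mathcal F_H$. These are the classes $\mathcal F_{DNN,H}$ and $\mathcal F_{DNN}$ of FFL, with their bound $B=Mb$ applied node by node. A least squares estimator of width $H\le\infty$ is any

$$\hat f_{n,H}\in\arg\min_{f\in\mathcal F_H}\ \sum_{i=1}^n\big(Y_i-f(X_i)\big)^2. \tag{1}$$

## 3 Width saturation for smooth MLPs

We first bound the width that the estimator uses, then give lower bounds, and finally return to the test statistic.

### 3.1 Upper bound on the width

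**Theorem 3.1.1.** (Saturation and uniqueness) *There is a constant $C_0=C_0(d,L,A)$ with the following property. Let Assumption 2.1 hold, put*

$$K=\Big\lceil C_0\big\{B^L(B+\log n)\big\}^{(d+1)^L-1}\Big\rceil ,$$

*and suppose that $n\ge C_0K^L$. With probability at least $1-n^{-A}-P(\max_i|Y_i|>n^A)$, there is a function $\hat f\in\mathcal F_{K^L}$ such that:*

*(i) $\hat f$ is computed by a network in which every node above the first hidden layer has at most $K$ inputs;*

*(ii) for every $H$ with $K^L\le H\le\infty$, $\hat f$ is the only function that solves (1).*

For fixed $d$, $L$ and $B$, the threshold $K^L$ is a power of $\log n$, and the condition on $n$ holds eventually. The dependence on $B$ is polynomial. Hence the threshold is $n^{o(1)}$ even when the weight bound diverges at a rate $n^{o(1)}$.

The proof rests on ties. At an optimum, all inputs of a node maximize the same linear score, given by that node's backpropagated residual. A tie among $k+1$ affinely independent inputs confines the residual to a set of codimension $k$. The fit can steer the residual towards this set, but only through a family of small entropy.

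For tanh, the available bound on the complexity of the tie set is too large for a direct union bound. We therefore apply the argument twice. The first pass uses a polynomial activation of very high degree. It shows that the true optimum, together with all its nodes, lies exponentially close to networks with polylogarithmically many parameters. This reduces the entropy enough for a second pass with tanh itself, which gives the exact statement.

### 3.2 Lower bounds

The first bound shows that the logarithmic growth is real, even when $f_\star=0$.

**Theorem 3.2.1.** (Typical responses) *Fix $d$, $L$ and $B$. Let $Y_i=f_\star(X_i)+\varepsilon_i$, where $f_\star=\vartheta g_\star$ with $g_\star\in\mathcal F_\infty$ and $0\le\vartheta<1$. Let the $X_i$ be i.i.d. with a density bounded away from zero on $\mathbb X$. Let the $\varepsilon_i$ be i.i.d. and independent of the covariates, with mean zero, finite variance and a bounded density. Then there is $c_0>0$ such that, with probability tending to one, every network solving (1) for $H=\infty$ has at least $c_0(\log n)^d$ nonzero weights.*

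The second bound shows that Theorem 3.1.1 has no deterministic counterpart.

**Theorem 3.2.2.** (Exceptional responses) *If $X_1,\dots,X_n$ are distinct, there is a nonempty open set of response vectors for which every network solving (1) for $H=\infty$ has at least $n$ nonzero weights.*

### 3.3 Consequences for the test statistic

The statistic of FFL for covariate $j$ is $\mathcal T_j[f]=\int(\partial f/\partial x_j)^2\,dP$, or its sample analogue. Since Theorem 3.1.1 identifies the estimator on all of $\mathbb X$, the following is immediate.

**Corollary 3.3.1.** *On the event of Theorem 3.1.1, $\mathcal T_j[\hat f_{n,H}]=\mathcal T_j[\hat f]$ for every $j$, every $H\ge K^L$ and every choice of minimizer. The same holds for the sample statistic, and $H$ may depend on the data.*

**Remark 3.3.1.** Theorem 3.2.2 of FFL divides the statistic by the square of a rate $U$. For $f_\star=0$ and $H_n=\lfloor n^a\rfloor$, this rate has order $n^{a-1/2}\sqrt{\log n}$, and every $a\in(1/4,1/2)$ meets their condition (10). Take $B$ fixed and bounded errors with a bounded density. By the corollary, if $U^{-2}\mathcal T_j[\hat f_{n,H_n}]$ is bounded in probability for one $a$, then it tends to zero for every larger $a$. For exact minimizers under the node-wise bound, a limit law common to all these widths must therefore be the point mass at zero.

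## 4 Conclusion

With noisy responses and bounded weights, a deep tanh regression selects its own width. The size it selects lies between two powers of $\log n$, although exceptional responses require at least $n$ weights.

The exponents in Theorems 3.1.1 and 3.2.1 agree for one hidden layer. They do not agree for deeper networks, where the correct exponent remains open. The upper bound is not numerically informative for hundreds of covariates. Finally, our results concern global minimizers, and we make no claim about networks obtained by early stopping.

# Appendix

## A Proof of Theorem 3.1.1

Throughout, $C$ denotes constants that depend only on $d,L,A$, and $\lambda:=B+\log n$. The hypotheses give $B\le\lambda\le K\le n$ and $n\ge C_0$. We fix $C_0$ last, so $n$ may be taken as large as needed.

We condition on the covariates and write $y=(Y_1,\dots,Y_n)$. Products and functions of vectors act coordinatewise. Distances and balls refer to the sup norm unless stated otherwise. The cited facts (O), (M), (K) and (RV) are stated in Appendix C.

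### A.1 Trees and residuals

Let $\mathcal G_0$ be the set of affine functions whose coefficients have $\ell^1$ norm at most $B$. For $1\le\ell\le L$, let $\mathcal G_\ell$ consist of the finite sums

$$g=a_0+\sum_{j\ge1}a_j\psi(g_j),\qquad g_j\in\mathcal G_{\ell-1},\quad \sum_{j\ge0}|a_j|\le B. \tag{A.1}$$

As $\psi$ is odd, we may take $a_j>0$ for $j\ge1$. Every MLP unfolds into such a tree, and every tree embeds in a wide enough MLP. Hence $\mathcal G_L=\mathcal F_\infty$.

For $\mathbf k=(k_1,\dots,k_L)$, let $\mathcal G_\ell[\mathbf k]$ be the subclass in which every sum at level $i$ has $k_i$ terms besides the bias, zero weights being allowed. Its parameter set is a product of $\ell^1$ balls in $\mathbb R^{p_\ell}$, where

$$p_0=d+1,\qquad p_\ell=1+k_\ell(1+p_{\ell-1})\le2k_\ell p_{\ell-1}.$$

With $\mathbf K=(K,\dots,K)$, we have $\mathcal G_L[\mathbf K]\subseteq\mathcal F_{K^L}$.

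Let $G_\ell$ and $G_\ell[\mathbf k]$ be the corresponding sets of evaluation vectors $(g(X_i))_{i\le n}$. Then

$$G_\ell=B\operatorname{conv}\big(\{\pm\mathbf 1\}\cup\psi(G_{\ell-1})\big)\subseteq[-B,B]^n.$$

By induction, $G_\ell$ is compact, convex and symmetric. By Carathéodory's theorem, $G_\ell=G_\ell[n+1,\dots,n+1]$.

**Lemma A.1.** *Let $g$ be as in (A.1), with $a_j>0$ for $j\geq1$, and suppose it maximizes $\langle\rho,\cdot\rangle$ on $G_\ell$. Then each $g_j$ maximizes both $\langle\rho,\psi(\cdot)\rangle$ and $\langle\rho\psi'(g_j),\cdot\rangle$ on $G_{\ell-1}$. The same holds for any odd $C^1$ activation.*

*Proof.* Let $\mu\ge0$ be the maximum of $\langle\rho,\cdot\rangle$ on $\{\pm\mathbf1\}\cup\psi(G_{\ell-1})$. Then

$$B\mu=\langle\rho,g\rangle\le|a_0|\mu+\sum_{j\ge1}a_j\langle\rho,\psi(g_j)\rangle\le B\mu,$$

which forces $\langle\rho,\psi(g_j)\rangle=\mu$. The second assertion is the first-order condition on the convex set $G_{\ell-1}$. □

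For $0\le\ell\le L$, let $\mathcal P_\ell$ be the set of pairs

$$(f,b),\qquad f\in G_L,\quad b=\prod_{i=\ell}^{L-1}\psi'(g^{(i)}),\quad g^{(i)}\in G_i, \tag{A.2}$$

and let $R_\ell=\{(y-f)b:(f,b)\in\mathcal P_\ell\}$. The coordinates of $b$ lie in $[e^{-2BL},1]$. If $\rho\in R_\ell$ and $g\in G_{\ell-1}$, then $\rho\psi'(g)\in R_{\ell-1}$.

**Lemma A.2.** *(a) For $t\ge\lambda$, $G_\ell$ is covered by $\exp(CB^{Ld}t^{d+1})$ balls of radius $e^{-t}$.*

*(b) For $0<\eta\le1$, $G_\ell[\mathbf k]$ is covered by $(n^C/\eta)^{p_\ell}$ balls of radius $\eta$.*

*Proof.* (a) Put $\delta=(2B)^{-L}$. We have $|\psi'|\le2$ on the strip $|\operatorname{Im}z|\le1/2$. Induction on $\ell$ then shows that each $g\in\mathcal G_\ell$ extends holomorphically, with

$$|g(z)-g(x)|\le B(2B)^\ell\delta\qquad\text{for }x\in\mathbb X,\ z\in\mathbb C^d,\ \|z-x\|_\infty\le\delta.$$

The induction proceeds because the right side is at most $1/2$ for $\ell<L$. Thus $|g|\le2B$ on the product of Bernstein ellipses with parameter $1+\delta$. The tensor Chebyshev coefficient of $g$ with index $\alpha$ is therefore at most $2^{d+1}B(1+\delta)^{-|\alpha|}$ in absolute value.

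Truncation at degree $\lceil Ct/\delta\rceil$ in each variable leaves an error of at most $e^{-t}/2$. Rounding each remaining coefficient to one of $e^{Ct}$ values adds at most $e^{-t}/2$.

(b) The parameter set is the ball of radius $B$ for the maximum of the node-wise $\ell^1$ norms. On this ball, the map from parameters to outputs is $CB^L$-Lipschitz. The volume bound for covering a norm ball gives the claim. □

### A.2 The set of ties

Fix a tree of level less than $L$ with parameter set $\Theta\subset\mathbb R^p$. Its activation $\phi$ is either tanh or a polynomial. Let $g_\theta\in\mathbb R^n$ be its evaluation vector, and put $h(\theta)=\phi(g_\theta)$.

Divide $\Theta$ into cells according to the sign ($+$, $-$ or $0$) of each weight and according to which $\ell^1$ constraints bind. There are at most $6^p$ cells. Each is relatively open in an affine subspace and is defined by at most $2p$ linear equations or strict inequalities. Let $T_\theta$ be the tangent space of the cell containing $\theta$.

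For $1\le k\le n$, define

$$U(\theta_0,\dots,\theta_k)=\operatorname{span}\{h(\theta_i)-h(\theta_0):i\le k\}+\sum_{i=0}^kDh(\theta_i)T_{\theta_i},\qquad \Sigma_k=\bigcup U(\theta_0,\dots,\theta_k)^\perp .$$

The union runs over all tuples in $\Theta^{k+1}$ for which $h(\theta_0),\dots,h(\theta_k)$ are affinely independent. Every such $U$ has dimension at most $m:=\min(n,3kp)$. A maximizer is a critical point on its cell, so

$$\rho\notin\Sigma_k\ \Longrightarrow\ \text{any }k+1\text{ maximizers of }\langle\rho,\cdot\rangle\text{ on }h(\Theta)\text{ are affinely dependent.} \tag{A.3}$$

**Lemma A.3.** *(a) $\Sigma_k$ is definable in the sense of (O), and $\dim\Sigma_k\le n-k$.*

*(b) For every affine subspace $E$ of dimension at most $m$, the set $\Sigma_k\cap E$ has at most $\Gamma$ connected components, where*

$$\log\Gamma=\begin{cases}Ckp\log(nD)&\text{if }\phi\text{ is a polynomial of degree at most }D,\\ C(nkp)^2&\text{if }\phi=\tanh.\end{cases}$$

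*Proof.* (a) Definability is clear from the construction. By definable choice and cell decomposition, $\Sigma_k$ is a finite union of $C^1$ manifolds, on each of which there are $C^1$ witnesses $\theta_i(\rho)$ that stay in fixed cells of $\Theta$.

Differentiate $\langle\rho,h(\theta_i)-h(\theta_0)\rangle=0$ along such a manifold. The terms $\langle\rho,Dh(\theta_i)\dot\theta_i\rangle$ vanish, because $\dot\theta_i\in T_{\theta_i}$. Every tangent vector $\dot\rho$ is therefore orthogonal to the $k$ independent vectors $h(\theta_i)-h(\theta_0)$.

(b) Fix the cells of $\theta_0,\dots,\theta_k$, which can be done in at most $6^{(k+1)p}$ ways. The conditions on $(\rho,\theta_0,\dots,\theta_k)\in E\times\mathbb R^{(k+1)p}$ are the cell conditions, the orthogonality equations, and positivity of the Gram determinant of the differences $h(\theta_i)-h(\theta_0)$.

Replace each inequality $Q>0$ by an equation $z^2Q=1$ in a new variable $z$. This gives a system of equations in at most $10kp$ variables. Projecting its solution set onto $\rho$ cannot increase the number of components.

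In the polynomial case, the equations have degree at most $2k(D+1)^L+2$, and (M) gives the bound. For tanh, list the outputs of all nodes, at all $n$ sample points and for all $k+1$ parameter vectors, layer by layer. Since $\psi'=1-\psi^2$, they form a Pfaffian chain of order at most $2nkp$ and degree at most $3L$. The equations have degree at most $Ck$ in the variables and the chain, and (K) gives the bound. □

The next estimate must avoid a factor exponential in $n$. This is possible because $\Sigma_k$ is a union of subspaces of codimension at most $m$.

**Lemma A.4.** *Let $\rho$ have independent coordinates with densities at most $\Lambda$. The probability that some point of $\Sigma_k$ lies within $\epsilon$ of $\rho$ is at most $\Gamma(3n)^m(2n\Lambda\epsilon)^k$.*

*Proof.* We may assume that $2n\Lambda\epsilon\le1$. Suppose $\rho+e\in U^\perp\subseteq\Sigma_k$ with $\|e\|_\infty\le\epsilon$. The affine space $e+U^\perp$ is defined by at most $m$ linear equations. It thus has an element of minimal $\ell^1$ norm with at most $m$ nonzero coordinates, and that norm is at most $n\epsilon$. Hence $\Sigma_k$ meets the cube $\rho+[-n\epsilon,n\epsilon]^I\times\{0\}^{I^c}$ for some set $I$ of $m$ coordinates.

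Let $\Phi$ be a face of this cube of least dimension that meets $\Sigma_k$, possibly the cube itself. Let $J\subseteq I$ be its free coordinates and $E$ its affine hull. Since $\Sigma_k$ misses the relative boundary of $\Phi$, the face contains a whole component of $\Sigma_k\cap E$.

There are at most $n^m3^m$ choices for $I$ and the position of the face. Fix one. Then $E=\{u:u_{J^c}=\rho_{J^c}+v\}$ for a nonrandom vector $v$.

If $|J|<k$, the projection of $\Sigma_k$ onto the coordinates $J^c$ has dimension at most $n-k<|J^c|$. It is Lebesgue null, so almost surely $E$ misses $\Sigma_k$.

If $|J|\ge k$, condition on $\rho_{J^c}$, which fixes $E$. Pick one point in each of the at most $\Gamma$ components of $\Sigma_k\cap E$. Each point lies in $\Phi$ with conditional probability at most $(2n\Lambda\epsilon)^{|J|}\le(2n\Lambda\epsilon)^k$. A union bound completes the proof. □

**Lemma A.5.** *Let $\mathcal P\subseteq\mathcal P_\ell$ be nonrandom and covered by $N$ balls of radius $\epsilon$. Consider the event that $\|y\|_\infty\le n^A$ and that some point of $\Sigma_k$ lies within $\epsilon$ of $(y-f)b$ for some $(f,b)\in\mathcal P$. It is contained in an event of probability at most*

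$$N\,\Gamma\,(3n)^m\,(e^{C\lambda}\epsilon)^k .$$

*Proof.* Choose a pair $(f',b')\in\mathcal P$ in each ball that meets $\mathcal P$. On the event in question, some $(y-f')b'$ lies within $7n^A\epsilon$ of a point of $\Sigma_k$. Each vector $(y-f')b'$ has independent coordinates with densities at most $n^Ae^{2BL}$. Apply Lemma A.4 to each of them. □

### A.3 Localization

Let $\Sigma^{(\ell)}$, for $1\le\ell\le L$, be the tie set with $k=K$ for the tanh tree that parametrizes $G_{\ell-1}[n+1,\dots,n+1]=G_{\ell-1}$. This tree has at most $Cn^{L-1}$ parameters. By Lemma A.3, there is an integer $c\ge3$, depending only on $d$ and $L$, such that these tie sets satisfy

$$\Gamma(3n)^m\le\exp(n^c). \tag{A.4}$$

We set $\eta=\exp(-3n^c)$. From now on we work on the event $\|y\|_\infty\le n^A$.

#### A.3.1 Step I: Polynomial networks

Truncate the Chebyshev series of the even function $\psi'$ on $[-B,B]$, and integrate from zero. This gives an odd polynomial $\tilde\psi$ of degree at most $CB\log(B/\eta)\le n^C$ with

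$$|\tilde\psi-\psi|\le\eta^4\quad\text{and}\quad|\tilde\psi'-\psi'|\le\eta^4\qquad\text{on }[-B,B].$$

Since $\eta^4\le1-\tanh B$, we have $|\tilde\psi|\le1$ on that interval. Define $\tilde G_\ell$ and $\tilde G_\ell[\mathbf k]$ with $\tilde\psi$ in place of $\psi$. The sets $\tilde G_\ell$ are again compact, convex and contained in $[-B,B]^n$. By induction, two trees with the same weights satisfy

$$\|g-\tilde g\|_\infty\le LB^L\eta^4. \tag{A.5}$$

For a large constant $C_1$, define $\mathbf k$ recursively by

$$t_\ell=C_1\lambda p_{\ell-1},\qquad k_\ell=\lceil C_1B^{Ld}t_\ell^d\rceil,\qquad\epsilon_\ell=e^{-t_\ell},\qquad\epsilon_0=1 .$$

The quantities $u_\ell=B^L\lambda p_\ell$ satisfy $u_\ell\le4C_1^{d+1}u_{\ell-1}^{d+1}$. So $p_L$ is at most a constant times $(B^L\lambda)^{(d+1)^L-1}$. Choosing $C_0$ large in terms of $C_1$, we obtain

$$q:=p_0+\dots+p_L<K. \tag{A.6}$$

In particular $t_\ell\le k_\ell\le n$. Also $t_1\ge2$ and $t_{\ell+1}\ge2t_\ell$, so $e^{-n}\le\epsilon_\ell\le\epsilon_{\ell-1}/3$.

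Let $\tilde\Sigma^{(\ell)}$ be the tie set with $k=k_\ell$ for the tree that parametrizes $\tilde G_{\ell-1}[\mathbf k]$. Since $\psi'$ is 1-Lipschitz and bounded by one, Lemma A.2(a) covers $\mathcal P_\ell$ by $\exp(CB^{Ld}t_\ell^{d+1})$ balls of radius $\epsilon_\ell$. The probability in Lemma A.5 is then at most

$$\exp\big(CB^{Ld}t_\ell^{d+1}+Ck_\ell p_{\ell-1}\lambda-k_\ell t_\ell\big)\le\exp\big(-(1-2C/C_1)k_\ell t_\ell\big).$$

Here $C$ does not depend on $C_1$, so the bound is below $n^{-A-1}$ once $C_1$ is large. After discarding these $L$ events, we have

$$\text{no point of }\tilde\Sigma^{(\ell)}\text{ lies within }\epsilon_\ell\text{ of }R_\ell,\qquad1\le\ell\le L. \tag{A.7}$$

**Lemma A.6.** *Let $0\le\ell\le L$, and let $\rho$ lie within $\epsilon_\ell$ of $R_\ell$. Then every maximizer of $\langle\rho,\cdot\rangle$ on $\tilde G_\ell$ belongs to $\tilde G_\ell[\mathbf k]$.*

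*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Write the maximizer as $a_0+\sum_ja_j\tilde\psi(\tilde g_j)$ with $a_j>0$. Take $\rho^\circ\in R_\ell$ within $\epsilon_\ell$ of $\rho$, and let $g_j\in G_{\ell-1}$ have the same weights as $\tilde g_j$. Then $\rho^\circ\psi'(g_j)\in R_{\ell-1}$, and (A.5) gives

$$\|\rho\tilde\psi'(\tilde g_j)-\rho^\circ\psi'(g_j)\|_\infty\le2\epsilon_\ell+n^C\eta^4\le\epsilon_{\ell-1}.$$

By Lemma A.1 and the induction hypothesis, $\tilde g_j\in\tilde G_{\ell-1}[\mathbf k]$.

By Lemma A.1 again, each $\tilde g_j$ maximizes $\langle\rho,\tilde\psi(\cdot)\rangle$ on this smaller set. By (A.7) and (A.3), the vectors $\tilde\psi(\tilde g_j)$ have an affine hull of dimension less than $k_\ell$. Carathéodory's theorem rewrites $\sum_ja_j\tilde\psi(\tilde g_j)$ with at most $k_\ell$ of them, using positive weights of the same total. □

#### A.3.2 Step II: Return to tanh

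**Lemma A.7.** *Let $0\le\ell\le L$ and $\rho\in R_\ell$. Then every maximizer $g$ of $\langle\rho,\cdot\rangle$ on $G_\ell$ lies within $\eta$ of $G_\ell[\mathbf k]$.*

*Proof.* Let $\tilde g$ be the Euclidean projection of $g+\rho$ onto $\tilde G_\ell$, and put $\tilde\rho=\rho+g-\tilde g$. Then $\tilde g$ maximizes $\langle\tilde\rho,\cdot\rangle$ on $\tilde G_\ell$. By (A.5), each of $G_\ell$ and $\tilde G_\ell$ lies within $LB^L\eta^4$ of the other. The two maximizing properties therefore give

$$\|g-\tilde g\|_2^2=\langle\tilde\rho,g-\tilde g\rangle+\langle\rho,\tilde g-g\rangle\le LB^L\eta^4\big(\|\tilde\rho\|_1+\|\rho\|_1\big)\le\eta^3.$$

Hence $\|\tilde\rho-\rho\|_\infty\le\eta^{3/2}\le\epsilon_\ell$, and Lemma A.6 shows that $\tilde g\in\tilde G_\ell[\mathbf k]$. By (A.5), $g$ lies within $\eta^{3/2}+LB^L\eta^4\le\eta$ of $G_\ell[\mathbf k]$. □

#### A.3.3 Step III: Exclusion of exact ties

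Let $\mathcal P^*_\ell$ consist of the pairs (A.2) in which $f$ lies within $\eta$ of $G_L[\mathbf k]$ and each $g^{(i)}$ lies within $\eta$ of $G_i[\mathbf k]$. This set is nonrandom. Let $R^*_\ell\subseteq R_\ell$ be the corresponding set of residuals.

By Lemma A.2(b), $\mathcal P^*_\ell$ is covered by $(n^C/\eta)^q$ balls of radius $2L\eta$. Apply Lemma A.5 to $\mathcal P^*_\ell$ and $\Sigma^{(\ell)}$. By (A.4), (A.6) and $K\lambda\le n^2$, the probability there is at most

$$(n^C/\eta)^q\exp(n^c)\,(e^{C\lambda}\eta)^K\le\exp(n^c+Cn^2)\,\eta\le\exp(-n^c).$$

After discarding these $L$ events as well, we have

$$R^*_\ell\cap\Sigma^{(\ell)}=\emptyset,\qquad1\le\ell\le L. \tag{A.8}$$

The probability discarded in Steps I and III is at most $Ln^{-A-1}+L\exp(-n^c)\le n^{-A}$.

#### A.3.4 Step IV: From fitted values to functions

Consider a definable family of real analytic functions $u_\omega$ on $\mathbb R^d$, indexed by $\omega\in\mathbb R^s$ with $s<n$. The zero set of a nonzero member has dimension at most $d-1$. So the set

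$$\{(\omega,x_1,\dots,x_n):u_\omega\not\equiv0,\ u_\omega(x_i)=0\text{ for all }i\}$$

has dimension at most $s+n(d-1)<nd$. Its projection onto $(x_1,\dots,x_n)$ is Lebesgue null. Almost surely, then, every member that vanishes on the sample vanishes identically.

We apply this to the linear combinations of $K+1$ functions in $\psi(\mathcal G_{\ell-1}[\mathbf K])$, for each $\ell\le L$, and to the differences of two functions in $\mathcal G_L[\mathbf K]$. These families have at most $CK^L<n$ parameters.

**Lemma A.8.** *Let $\rho\in R^*_\ell$ and $g\in\mathcal G_\ell$. If the evaluation vector of $g$ maximizes $\langle\rho,\cdot\rangle$ on $G_\ell$, then the function $g$ belongs to $\mathcal G_\ell[\mathbf K]$.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Write $g$ as in (A.1) with $a_j>0$. By Lemma A.1, $g_j$ maximizes the linear functional given by $\rho\psi'(g_j)\in R_{\ell-1}$. Lemma A.7 places its evaluation vector within $\eta$ of $G_{\ell-1}[\mathbf k]$. Therefore $\rho\psi'(g_j)\in R^*_{\ell-1}$, and the induction hypothesis gives $g_j\in\mathcal G_{\ell-1}[\mathbf K]$.

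By Lemma A.1, (A.8) and (A.3), any $K+1$ of the functions $\psi(g_j)$ satisfy a nontrivial affine relation on the sample. By the preceding dimension count, the relation holds on all of $\mathbb X$. The functions thus have an affine hull of dimension less than $K$. Carathéodory's theorem rewrites $g$ with at most $K$ of them and the same total weight. □

We now complete the proof. Since $G_L$ is compact and convex, solutions of (1) for $H=\infty$ exist. They all have the same evaluation vector $f$, namely the Euclidean projection of $y$ onto $G_L$.

This vector maximizes $\langle y-f,\cdot\rangle$ on $G_L$, and $y-f\in R_L$. Lemma A.7 gives $y-f\in R^*_L$. By Lemma A.8, every solution belongs to $\mathcal G_L[\mathbf K]$, which is (i).

Any two solutions agree on the sample, so they are the same function $\hat f$. Finally, $\hat f\in\mathcal F_H\subseteq\mathcal F_\infty$ for every $H\ge K^L$, which gives (ii). □

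## B Proofs of Theorems 3.2.1 and 3.2.2

Here constants may also depend on $B$, $\vartheta$ and the laws of $X_i$ and $\varepsilon_i$.

Let $\chi$ be the $L$-fold composition of tanh, and let $\bar x=(1,x)$. Since $B\ge1$, the function $\chi(w\cdot\bar x)$ belongs to $\mathcal G_L$ whenever $\|w\|_1\le1$. The function $\chi(\mathrm iz)/\mathrm i$ is the $L$-fold composition of tan, whose Taylor coefficients dominate those of tan. Hence the coefficient $\chi_j$ of $z^j$ in $\chi$ satisfies

$$|\chi_j|\ge(2/\pi)^j\qquad\text{for odd }j. \tag{B.1}$$

### B.1 Typical responses

**The residual is nearly orthogonal to the class.** Identify functions with their evaluation vectors. Put $\rho=y-\hat f_{n,\infty}$, $u=\hat f_{n,\infty}-f_\star$ and $S=\max_{G_L}\langle\rho,\cdot\rangle$. Then $\langle\rho,\hat f_{n,\infty}\rangle=S$ and $\langle\rho,f_\star\rangle\le\vartheta S$. Therefore

$$0\le(1-\vartheta)S\le\langle\rho,u\rangle=\langle\varepsilon,u\rangle-\|u\|_2^2 .$$

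Since $\varepsilon=\rho+u$, this also gives $\|\rho\|_2\le\|\varepsilon\|_2$.

By the proof of Lemma A.2(a), $u$ lies within $1/n$ of a subspace $W$ of dimension $O((\log n)^d)$ that depends only on the covariates. Writing $P_W$ for the orthogonal projection, we obtain

$$(1-\vartheta)S\le\tfrac14\|P_W\varepsilon\|_2^2+n^{-1/2}\|\varepsilon\|_2=O_P\big((\log n)^d\big).$$

So, with probability tending to one, $S\le n^{1/20}$ and $\|\rho\|_1\le n^2$.

**The residual is nearly orthogonal to polynomials.** Choose $r_0\in(0,1]$ such that $\chi$ is holomorphic, with $|\chi|\le1$, on a neighborhood of the disc $|z|\le r_0$. For real $w$ with $\|w\|_1\le1$, let

$$F(z)=\sum_i\rho_i\,\chi(z\,w\cdot\bar X_i).$$

Then $|F|\le n^2$ on the disc and $|F|\le n^{1/20}$ on its real diameter. In either half-disc, the harmonic measure of the semicircle is at most $1/40$ at all points with $|z|\le r_1$, for a fixed $r_1>0$. Since $\log|F|$ is subharmonic, $|F|\le n^{1/10}$ for $|z|\le r_1$.

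Cauchy's inequality and (B.1) now give, for odd $j$,

$$\Big|\sum_i\rho_i(w\cdot\bar X_i)^j\Big|\le C^jn^{1/10}\qquad\text{whenever }\|w\|_1\le1 .$$

The coefficient vector of a polynomial of degree at most $j$ has norm at most $C^j$ times the $L^2$ norm of the polynomial on a fixed cube, as one sees by expanding in Legendre polynomials. Applied in the variable $w$, this yields $|\sum_i\rho_iX_i^\alpha|\le C^jn^{1/10}$ for all $|\alpha|\le j$.

Applied in the variable $x$, it shows that the population Gram matrix of these $N_j=\binom{j+d}{d}$ monomials has least eigenvalue at least $C^{-j}$. The sample Gram matrix differs from it by $O_P(N_j/\sqrt n)$ in Frobenius norm.

Take an odd $j\sim\kappa\log n$ with $\kappa>0$ small, and let $V\subset\mathbb R^n$ be spanned by the evaluation vectors of these monomials. With probability tending to one, $\dim V=N_j$ and

$$\|P_V\rho\|_2\le C^j\sqrt{N_j}\;n^{1/10-1/2}\le n^{-1/4}. \tag{B.2}$$

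**Small networks cannot achieve this.** Consider networks with at most $s\le n$ nonzero weights. A hidden node whose weights all vanish outputs zero and can be deleted, which leaves at most $s$ nodes per layer. There are thus at most $n^{Cs}$ patterns of nonzero weights. As in Lemma A.2(b), the evaluation vectors of all these networks are covered by $n^{Cs}$ Euclidean balls of radius $n^{-1/4}$.

Suppose one of them solves (1) and (B.2) holds. Then $P_V\varepsilon=P_V\rho+P_Vu$ lies in one of $n^{Cs}$ Euclidean balls of radius $2n^{-1/4}$ in $V$, and these balls depend only on the covariates. By (RV), this has conditional probability at most $n^{Cs}(Cn^{-1/4})^{N_j}$. Since $N_j$ has order $(\log n)^d$, the bound tends to zero for $s=\lceil c_0(\log n)^d\rceil$ with $c_0$ small. This proves Theorem 3.2.1. □

### B.2 Exceptional responses

If $\rho\perp G_L$, then $F\equiv0$ for every $w$ as above. By (B.1), $\rho$ is orthogonal to the evaluation vector of every polynomial. The sample points are distinct, so $\rho=0$. The symmetric convex set $G_L$ therefore has nonempty interior.

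Networks with fewer than $n$ nonzero weights produce a compact Lebesgue null subset of $\mathbb R^n$. Indeed, this subset is a finite union of Lipschitz images of compact subsets of $\mathbb R^{n-1}$. Remove it from the interior of $G_L$. For $y$ in the remaining open set, every solution of (1) with $H=\infty$ interpolates the data, and so has at least $n$ nonzero weights. This proves Theorem 3.2.2. □

## C Additional theorems

**(O) Wilkie (1996); van den Dries (1998).** *Call a set definable if it is given by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real parameters. Every definable family of nonempty sets has a definable selection. The domain of a definable map splits into finitely many $C^1$ cells on which the map is $C^1$, compatibly with any finite collection of definable subsets. Projection preserves definability and does not increase dimension. A definable set with base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$. A definable subset of $\mathbb R^v$ has dimension less than $v$ if and only if it has empty interior, and it is then Lebesgue null.*

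**(M) Milnor (1964).** *A subset of $\mathbb R^v$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{v-1}$ connected components.*

**(K) Khovanskii (1991); Gabrielov and Vorobjov (2004).** *Let $z_1,\dots,z_s$ be analytic on $\mathbb R^v$. Suppose each partial derivative of $z_i$ is a polynomial of degree at most $\alpha$ in the variables and $z_1,\dots,z_i$. Such a sequence is a Pfaffian chain of order $s$ and degree $\alpha$. A set defined by polynomial equations of degree at most $\Delta$ in the variables and the chain has at most $2^{s^2+1}\{2v(\alpha+\Delta)\}^{v+s}$ connected components.*

**(RV) Rudelson and Vershynin (2015).** *If a random vector has independent coordinates with densities at most $\Lambda$, then its orthogonal projection onto an $N$-dimensional subspace has a density at most $(C\Lambda)^N$, where $C$ is an absolute constant.*
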